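# Predictive Coding Beyond the First Update: Maximal Update Parameterization for Nonlinear Networks with Converged Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) relaxes the hidden states of a network on an energy and then updates each layer from its local error. Ishikawa, Yokota and Karakida derived its maximal update parameterization ($\mu$P) for one infinitesimal weight update after one infinitesimal inference sweep, and treated converged inference in linear networks. We prove $\mu$P for nonlinear networks with converged inference, over any fixed number of training steps, for arbitrary learning-rate constants and every power-law scaling of the output precision. If each minibatch has linearly independent inputs, the bounds hold simultaneously at all low-energy fixed points, with failure probability exponentially small in the width. The known exponents remain valid until the output precision reaches the order of the width, and different exponents are required beyond it. At that order, PC differs in direction from backpropagation and can have exponentially many stable fixed points. For finitely many inference sweeps, we also prove that the infinite-width training dynamics exist.

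## 1 Introduction

Backpropagation (BP) assigns credit through a global backward pass. Local learning replaces that pass by layer-wise objectives, and PC is a standard example (Whittington & Bogacz, 2017). Its inference phase brings extra hyperparameters, whose scaling with the width $M$ must be chosen together with that of the learning rates.

For BP, the scaling that keeps every layer learning is $\mu$P (Yang & Hu, 2021). Ishikawa et al. (2025, Theorem 4.1) obtained its counterpart for PC by differentiating the first weight update at zero learning rate and zero output precision $\gamma_L$. Their experiments favor $\gamma_L=\Theta(M)$ and use many inference iterations and training steps. They leave the theory for general steps open.

When $\gamma_L=\Theta(M)$, inference moves the states by order one on a nonconvex energy. The resulting fixed point is not a small perturbation of the forward pass, and it need not be unique. We therefore prove bounds that are uniform over the choice of fixed point. Our contributions are the following.

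- We prove stability, maximal updates and feature learning at every training step of nonlinear PC with converged inference (Theorem 4.1). Data may be reused, so the result covers multiple epochs.
- We determine the learning-rate exponents for every power-law $\gamma_L$. For $\gamma_L\gg M$, the exponents from the one-step derivation make the converged updates vanish (Corollary 4.2).
- For $\gamma_L=\Theta(M)$, we show that two properties of linear networks fail: alignment with BP for a scalar output, and uniqueness of the fixed point (Propositions 4.4 and 4.5).
- For finitely many sweeps and $\gamma_L=O(M)$, we construct the tensor program requested by Ishikawa et al. (2025) and obtain the infinite-width dynamics at all steps (Theorem 4.6).

## 2 Related Work

**Predictive coding:** PC approaches BP when inference stays near the forward pass (Whittington & Bogacz, 2017; Millidge et al., 2023). Recent large-scale training also uses this regime (Forasassi et al., 2026). For linear networks, Innocenti et al. (2024) computed the energy at the fixed point, and Ishikawa et al. (2025) computed the fixed point itself. The closest later work is Innocenti et al. (2026). For linear networks, including residual ones, with unit precisions, they show that PC and BP have the same feature-learning parameterizations and the same limiting gradients. Their nonlinear results are experimental.

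**Infinite width and $\mu$P:** Tensor programs describe computations with a fixed number of matrix multiplications (Yang, 2020; Yang & Hu, 2021). Chen et al. (2025) used them to prove that BP keeps features linearly independent, and Appendix D adapts their propagation of Gaussian nondegeneracy. An arbitrarily selected fixed point is not the output of such a program.

**Counting and non-singularity:** Our count of fixed points is a discretized analogue of the Kac–Rice method (Auffinger et al., 2013). It uses nets and small-ball bounds in the manner of Rudelson & Vershynin (2008), and Gaussian conditioning as in Bolthausen (2014). In fixed dimension, gradient descent pulls null sets back to null sets for almost every step size (Crăciun & Ghoshdastidar, 2025). Lemma B.3 is a quantitative, large-width analogue for the multivalued PC update, valid for every step size.

## 3 Preliminaries

Put $n=L-1\ge1$. The network is
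$$h_0=x,\qquad u_l=W_lh_{l-1},\quad h_l=\phi(u_l)\quad(1\le l\le n),\qquad f=W_Lh_n,\quad W_L=w^\top/M .$$
The hidden widths equal $M$, the input dimension is fixed, and the output is scalar. We use the initialization of Ishikawa et al. (2025): independent entries, $\mathcal N(0,1)$ for $W_1$ and $w$, and $\mathcal N(0,1/M)$ for $W_2,\dots,W_n$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For arrays with $M$ rows, $\|Y\|=|Y|/\sqrt M$ and $\langle a,b\rangle=a^\top b/M$. For a row of network outputs, $\|\cdot\|=|\cdot|$.

**Assumption 3.1.** The activation $\phi$ is real-analytic and not affine, $\phi'$ and $\phi''$ are bounded, and $\phi'(v)\ge c\,e^{-Cv^2}$ for some $c,C>0$.

This is assumed throughout. It holds for tanh, sigmoid, erf, softplus and $v+\tanh v$.

### 3.1 Overview of Predictive Coding

For a sample $(x,y)$ and states $v_1,\dots,v_n$, let $e_l=v_l-W_l\phi(v_{l-1})$ and $e_L=y-W_L\phi(v_n)$, where $\phi(v_0)$ stands for $x$. The energy is
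$$\mathcal F=\frac{\gamma_L}{2}e_L^2+\sum_{l=1}^n\frac{\gamma_l}{2}|e_l|^2,\qquad \gamma_L=\gamma'M^{-\bar\gamma}.$$
After inference on each sample $k$ of the minibatch $X_t$, the weights are updated by
$$W_{l,t+1}=W_{l,t}+\eta_l'M^{-\theta_l}\sum_k e_l^k\,\phi(v_{l-1}^k)^\top\qquad(1\le l\le L).$$
The constants $\gamma',\gamma_1,\dots,\gamma_n,\eta_l'$ are positive and independent of $M$. *Forward initialization* starts inference at $v_l=u_l$. A *sweep* applies $v_l\leftarrow v_l-\nabla_{v_l}\mathcal F$ for $l=n,\dots,1$ in turn.

Let $r=y-f(x)$ be the residual before inference, and put
$$\rho=M^{-\max(\bar\gamma+1,\,0)}.$$

**Definition 3.2.** A state is *$(\tau,\Lambda)$-admissible* if
$$\max_l\|\nabla_{v_l}\mathcal F\|\le\tau\rho|r|,\qquad \mathcal F\le\Lambda M\rho\, r^2 .$$
A training run is admissible if all the states it uses are admissible.

The inference algorithm and its running time are unrestricted. For $\bar\gamma\ge-1$, any descent from forward initialization satisfies the energy condition with $\Lambda=\gamma'/2$. Gradient flow also meets the tolerance by time $\gamma'/(2\tau^2\rho)$, because $\mathcal F/M$ decreases at rate $\sum_l\|\nabla_{v_l}\mathcal F\|^2$. Proposition 4.3 treats $\bar\gamma<-1$.

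### 3.2 $\mu$P and Its Conditions

A parameterization is *stable* if activities and outputs remain $O(1)$ at each fixed step. Write $\Delta$ for the change since initialization. Then $\mu$P asks for two more properties.

**Condition 1 (maximal update).** Applied to the activity entering layer $l$, the matrix $\Delta W_l$ gives a vector of order one.

**Condition 2 (maximal initialization).** $W_{L,0}\Delta h_n$ is of order one.

Yang & Hu (2021) require these for some training routine. The proof of Ishikawa et al. (2025) evaluates Condition 1 on the inferred activity $\phi(v_{l-1})$. We use that convention and also give results for forward activities.

## 4 Feature Learning of Predictive Coding

### 4.1 $\mu$P of PC with converged inference

Call the steps $t,\dots,t'-1$ a *window* if their inputs, taken together, are linearly independent. For a window, $X=H_0$ collects the inputs as columns, $H_l$ collects the inferred activities $\phi(v_l^k)$, and $\mathbf r$ collects the residuals. Under the hypothesis below, every single step is a window.

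**Theorem 4.1 ($\mu$P for nonlinear PC).** *Fix $L\ge2$, $\bar\gamma\in\mathbb R$, and minibatches $X_0,\dots,X_{T-1}$, each with linearly independent columns. Fix $\Lambda,y_{\max},r_0>0$, and set*
$$\theta_1=\min(-\bar\gamma,1)-1,\qquad\theta_{1<l<L}=\min(-\bar\gamma,1),\qquad\theta_L=\min(1,2+\bar\gamma).\tag{1}$$
*There are $\tau,c,C>0$ such that, for large $M$ and with probability at least $1-e^{-cM}$, the following hold for all labels bounded by $y_{\max}$ and all $(\tau,\Lambda)$-admissible runs.*

*(a) Stability. All inferred states satisfy $\|v_l\|\le C$. For all $t\le T$ and $x$, the quantities $\|u_{l,t}(x)\|$, $\|h_{l,t}(x)\|$ and $|f_t(x)|$ are at most $C(1+|x|)$.*

*(b) Maximal updates. For every window and every $1\le l\le L$,*
$$c|\mathbf r|\le\|(W_{l,t'}-W_{l,t})H_{l-1}\|\le C|\mathbf r| .$$

*(c) Feature learning. At every step $t$ with $|\mathbf r|\ge r_0$, some input $x$ of $X_t$ satisfies $\|h_{l,t+1}(x)-h_{l,t}(x)\|\ge c$ for all $1\le l\le n$.*

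*If $y_{\max}$ is below a width-independent constant, then with probability tending to one we also have the following.*

*(d) Forward activities and Condition 2. For every window starting at $t=0$, (b) holds with $h_{l-1,t'}(X)$ in place of $H_{l-1}$, and $c|\mathbf r|\le\|W_{L,0}\Delta h_{n,t'}(X)\|\le C|\mathbf r|$.*

**Remark.** If $\phi$ is bounded and $\bar\gamma\ge-1$, the energy condition can be dropped from (a)–(c), with the upper bound in (b) replaced by $C$. For tanh, the theorem then covers every fixed point, including saddles and states reached without forward initialization.

*Outline of the proof.* Appendices B and C give the details. The difficulty lies in the lower bounds. A square Gaussian matrix has many small singular values, and a selected fixed point might send its error into those directions.

We discretize the states at scale $\varepsilon$ and show that the expected number of approximate fixed points is at most $C^M$, with $C$ independent of $\varepsilon$. Degeneracy costs an additional factor $\varepsilon^{\alpha M}$. The weights that have a degenerate fixed point therefore form what we call a *thin* set.

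Trained weights are no longer Gaussian. To handle them, we prove by a Gaussian shift and a second-moment count that the preimage of a thin set under a PC update is thin. Iterating this reduces every training step to a statement about the initialization.

**Table 1:** Learning-rate exponents $\theta_l$.

| Layer | One infinitesimal step, $\bar\gamma\le0$ (Ishikawa et al., 2025) | Converged, $\bar\gamma\ge-1$ | Converged, $\bar\gamma<-1$ |
|---|---|---|---|
| Input | $-\bar\gamma-1$ | $-\bar\gamma-1$ | $0$ |
| Hidden | $-\bar\gamma$ | $-\bar\gamma$ | $1$ |
| Output | $1$ | $1$ | $2+\bar\gamma$ |

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $X_0$ has a fixed nonzero label. If $\theta_l$ is replaced by $\tilde\theta_l$, then $\|\Delta W_{l,1}H_{l-1}\|=\Theta(M^{\theta_l-\tilde\theta_l})$ with probability tending to one. Hence the exponents (1) are unique. For $\bar\gamma<-1$, the one-step exponents give a first update of order $M^{1+\bar\gamma}\to0$ in every layer.*

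There is no conflict with the earlier theorem, which concerns a derivative at $\gamma'=0$. The inverse matrix in the linear fixed point of Ishikawa et al. (2025, Theorem 4.2) already suggests this saturation.

**Proposition 4.3.** *Let $\bar\gamma<-1$ in the setting of Theorem 4.1. Suppose that $\phi$ maps onto $\mathbb R$, or that $y_{\max}$ is small enough. For some $\Lambda$, with probability at least $1-e^{-cM}$, every run that uses global minimizers of $\mathcal F$ is $(0,\Lambda)$-admissible.*

Some restriction is necessary here. For tanh at initialization, $|W_L\phi(v_n)|\le M^{-1}\sum_i|w_i|\to\sqrt{2/\pi}$. A larger label forces $\mathcal F/M\to\infty$.

### 4.2 Departure from linear networks

In a linear network with scalar output, the fixed point is unique, and for a single sample the local errors are parallel to those of BP. The nonlinear case behaves differently.

**Proposition 4.4.** *Let $\bar\gamma\le-1$. The constants and event of Theorem 4.1 can be chosen so that, for every sample with $|r|\ge r_0$, its contribution $G_{\rm PC}$ to the update of $W_2$ and its BP gradient $G_{\rm BP}$ satisfy*
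$$|\operatorname{tr}(G_{\rm PC}^\top G_{\rm BP})|\le(1-c)\,|G_{\rm PC}|\,|G_{\rm BP}| .$$

**Proposition 4.5.** *Let $L=2$, $\phi=\tanh$, $\bar\gamma=-1$, $x\ne0$ and $y>0$. For any $\gamma',\gamma_1>0$, with probability tending to one, the energy at initialization has at least $e^{cM}$ local minima. Two of them give updates of $W_1$ whose difference has $\|\cdot\|\ge c$.*

Thus convergence of inference does not by itself determine a limiting update. This is why Theorem 4.1 gives uniform bounds.

### 4.3 Finitely many inference sweeps

With a fixed number of sweeps, a limit does exist. We exclude $\bar\gamma<-1$, where the first sweep already displaces $v_n$ by $\Theta(\gamma_L/M)\to\infty$.

**Theorem 4.6.** *Let $\bar\gamma\ge-1$. Use the exponents (1), $S\ge1$ sweeps from forward initialization, and any fixed sequence of labeled minibatches. Let $H_l$ collect the inferred activities before step $t$.*

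*(a) For every $t$, the outputs, the inner products of activities within a layer, and $\|\Delta W_{l,t}H_{l-1}\|$ converge almost surely to finite deterministic limits.*

*(b) Let $L\ge3$, and let $S=1$ or $\gamma_n\ne1$. Suppose the inputs before step $t$ are linearly independent and their labels are not all zero. Then $\lim\|\Delta W_{l,t}H_{l-1}\|>0$ for all $l\le n$. The same holds for $l=L$ unless every inferred output error tends to zero.*

*(c) Condition 2 holds after one step on a sample with $x\neq0$ and $y\ne0$, provided $\gamma',\gamma_1,\dots,\gamma_n$ are below a width-independent constant.*

## 5 Conclusion

We established $\mu$P for nonlinear PC with finite learning rates, converged inference and any fixed number of training steps. The one-step exponents are correct up to $\gamma_L=\Theta(M)$ and change beyond it. The guarantees do not depend on which admissible fixed point inference selects.

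**Limitation and future direction.** Depth, batch size and horizon are fixed, and we do not track how the constants depend on them. Linear independence limits the batch size to the input dimension. Assumption 3.1 excludes ReLU and nonmonotone activations. Condition 2 is proved for small labels or small inference steps, which suffices for its original definition. We do not prove that optimal learning rates converge with the width. Whether training with global minimizers has a deterministic limit in deep networks at $\gamma_L=\Theta(M)$ is left open.

# Appendices

## A Extended Background

### A.1 Conventions

For weights $W=(W_1,\dots,W_n,w)$, distances are measured in
$$\|W\|_*=\max\{\|W_1\|,\|W_2\|_{\rm op},\dots,\|W_n\|_{\rm op},\|w\|\}.$$
Let $\sigma_j(Y)$ be the singular values of $Y/\sqrt M$, and let $\sigma(Y)$ be the smallest. Put $K_0=X^\top X$ and $K_l=H_l^\top H_l/M$.

Constants $c,C$ may change from line to line. They never depend on $M$, $\varepsilon$ or $\tau$. In Appendix B we first take $\varepsilon$ small and then $M\ge M_0(\varepsilon)$. Factors that depend only on $\varepsilon$, or are polynomial in $M$, can therefore be absorbed in $C^M$.

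*Lattice* arrays have entries in $\varepsilon\mathbb Z$, and rounding is entrywise. A Euclidean ball of radius $C\sqrt M$ in dimension $O(M)$ has volume at most $C^M$. Consequently, a $\|\cdot\|$-ball of radius $s\ge\varepsilon$ in $\mathbb R^{M\times k}$ contains at most $(Cs/\varepsilon)^{Mk}$ lattice points.

### A.2 Cited results

**Gaussian norms** (Vershynin, 2018, Theorem 4.4.5). At initialization, $\|W\|_*\le C$ with probability at least $1-e^{-cM}$.

**Sublevel sets** (Carbery et al., 1999). If $|g^{(k)}|\ge1$ on an interval, with $k\ge1$, then $\{|g|\le s\}$ has measure at most $C_ks^{1/k}$ there.

We use the following consequence. Let $\psi(\vartheta;y)$ be jointly real-analytic on a Euclidean space, with $\psi(\vartheta;\cdot)\not\equiv0$ for each $\vartheta$ in a compact set. Then on any fixed ball, for some $\alpha>0$,
$$\operatorname{vol}\{y:|\psi(\vartheta;y)|\le s\}\le Cs^\alpha\quad\text{uniformly in }\vartheta.\tag{S.1}$$
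Indeed, at each $(\vartheta,y)$ some directional derivative in $y$, possibly of order zero, is nonzero. It stays bounded away from zero nearby. Apply the one-dimensional estimate along that direction, then Fubini and compactness.

**Master theorem** (Yang, 2020, Theorem E.15; Yang & Hu, 2021, Theorem 7.4). Start from independent $\mathcal N(0,1/M)$ matrices, standard Gaussian vectors and convergent scalars. Perform finitely many operations of three kinds:

- multiply a vector by one of the matrices or its transpose;
- apply entrywise a pseudo-Lipschitz function of vectors and scalars, meaning one whose local Lipschitz constant grows polynomially;
- average the entries of a vector.

Then each vector $a$ has a limit random variable $\bar a$, and all averages converge almost surely to the corresponding expectations. Entrywise operations act directly on the limit variables. The limit of $Wa$ is a linear combination of earlier limit variables plus a centered Gaussian. For a given matrix these Gaussians are jointly Gaussian, with covariances $\mathbb E[\bar a\bar a']$. The families for different matrices, counting $W$ and $W^\top$ as different, are independent of each other and of the initial vectors.

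## B Thin Sets of Weights

In this appendix, probabilities refer to the Gaussian initialization.

A family of weight sets $\mathcal S_\varepsilon$, increasing in $\varepsilon$ and contained in a fixed $\|\cdot\|_*$-ball, is **thin** if there is $\alpha>0$ such that
$$\mathbb P\big(\operatorname{dist}(W,\mathcal S_\varepsilon)\le\varepsilon\big)\le\varepsilon^{\alpha M}$$
for all small $\varepsilon$ and all $M\ge M_0(\varepsilon)$. A bound $C^M\varepsilon^{\alpha M}$ suffices, after decreasing $\alpha$. We call an event *negligible* if its probability satisfies such a bound. For a thin family and $0<\nu\le1$, being within $C\varepsilon^\nu$ of $\mathcal S_{C\varepsilon^\nu}$ is negligible.

### B.1 Small-ball estimates

For $Y\in\mathbb R^{M\times k}$ with $k$ fixed, define
$$q(Y)=\det\Big(I+\frac{Y^\top Y}{M\varepsilon^2}\Big)^{-M/2}=\prod_j\big(1+\sigma_j(Y)^2/\varepsilon^2\big)^{-M/2}.$$

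**Lemma B.1.** *Let $G$ have independent $\mathcal N(0,1/M)$ entries, and let $H,D,U,Z\in\mathbb R^{M\times k}$ be deterministic, with $\|H\|,\|D\|\le C$.*

*(i) $\mathbb P(\|GH-U\|\le C\varepsilon)\le C^Mq(H)$.*

*(ii) $\mathbb P(\|G\|_{\rm op}\le C,\ \|GH-U\|\le C\varepsilon,\ \|G^\top D-Z\|\le C\varepsilon)\le C^Mq(U)q(Z)$.*

*(iii) Over lattice arrays with $\|V\|\le C$, both $\sum_Vq(V)$ and $\sum_Vq(\phi(V))$ are at most $C^M$.*

*Proof.* (i) Multiply $H$ and $U$ on the right by an orthogonal matrix that makes the columns of $H$ orthogonal. Their images under $G$ are independent $\mathcal N(0,\sigma_j(H)^2I)$ vectors. The $j$-th lies in a given $\|\cdot\|$-ball of radius $C\varepsilon$ with probability at most $\min\{1,(C\varepsilon/\sigma_j(H))^M\}$.

(ii) Let $P$ project onto the orthogonal complement of the columns of $H$. Then $PG^\top D$ is independent of $GH$. The argument for (i) applies to it in dimension at least $M-k$, and the missing powers of $\varepsilon$ are absorbed. This gives the bound $C^Mq(H)q(D)$. If the event is nonempty, then $\sigma_j(U)\le C\sigma_j(H)+C\varepsilon$, so $q(H)\le C^Mq(U)$. Likewise $q(D)\le C^Mq(Z)$.

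(iii) Changing $Y$ by $C\varepsilon$ in $\|\cdot\|$ changes $q(Y)$ by a factor at most $C^M$. Each sum is therefore at most $C^M\varepsilon^{-Mk}$ times the corresponding integral over a slightly larger ball. On that ball, $V\mapsto\phi(V)$ is injective and has Jacobian at least $c^{Mk}e^{-C|V|^2}\ge C^{-M}$. It remains to show that $\int_{\|Y\|\le C}q(Y)\,dY\le(C\varepsilon)^{Mk}$.

Let $a_j$ be the $\|\cdot\|$-distance of column $j$ from the span of the preceding columns. Gram–Schmidt on the columns of $\binom{Y/(\varepsilon\sqrt M)}{I}$ gives $q(Y)\le\prod_j(1+a_j^2/\varepsilon^2)^{-M/2}$. Integrate the columns from last to first. For $i\ge0$, the bounded columns with $a_j\le2^i\varepsilon$ occupy volume at most $(C2^i\varepsilon)^M$. Where $a_j>2^{i-1}\varepsilon$, the $j$-th factor is at most $2^{-(i-1)M}$. There are $O(\log(1/\varepsilon))$ shells, so each column contributes at most $(C\varepsilon)^M$. ∎

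### B.2 Degenerate fixed points

Fix $R$ and an input matrix $X$ with $N$ independent columns. Given weights $W$, arrays $V_l\in\mathbb R^{M\times N}$ and matrices $A_l,Q_l\in\mathbb R^{N\times N}$, put $H_0=X$ and $H_l=\phi(V_l)$. Define, from the top layer down,
$$Z_n=w\mathbf 1^\top,\quad Z_l=W_{l+1}^\top D_{l+1},\quad D_l=\phi'(V_l)\circ(Z_l+H_lQ_l),\quad U_l=V_l-D_lA_l .$$
We call $(V,A,Q)$ an **$\varepsilon$-solution** for $W$ if $\|W\|_*,\|V_l\|,|A_l|,|Q_l|\le R$ and $\|U_l-W_lH_{l-1}\|\le\varepsilon$ for all $l\le n$.

Suppose we round $V,A,Q$ and move $W$ by $O(\varepsilon)$. Every entry of $\phi'(V_l)$ changes by $O(\varepsilon)$, so $H,Z,D,U$ change by $O(\varepsilon)$ in $\|\cdot\|$. The result is a $C\varepsilon$-solution, with $R+1$ in place of $R$.

A **test function** is a real-analytic $\psi(\vartheta;v,z)$, with row vectors $v,z\in\mathbb R^N$ and $\vartheta$ restricted to a compact set, such that no $\psi(\vartheta;\cdot,\cdot)$ vanishes identically on $\mathbb R^N\times\mathbb R\mathbf 1^\top$. By (S.1), it satisfies a sublevel bound both on this subspace and on $\mathbb R^{2N}$.

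Write $d=\phi'(v)\circ(z+\phi(v)Q)$ and $u=v-dA$ for the rows of $D_l$ and $U_l$. Two test functions are
$$\phi(v)a\quad(|a|=1),\qquad\qquad ua+dg\quad(|a|^2+|g|^2=1),\tag{S.2}$$
with $\vartheta=(a,g,A,Q)$. The first is nonzero because $\phi$ is strictly increasing. The second equals $va+d(g-Aa)$. If $g=Aa$, then $a\neq0$ and it is nonzero. Otherwise, on $z=\omega\mathbf 1^\top$ the coefficient of $\omega$ is $\phi'(v)(g-Aa)$, which is not identically zero because $\phi'$ is nonconstant.

**Lemma B.2.** *Fix a layer $l\le n$, a test function $\psi$ and $\beta>0$. Let $\mathcal S_\varepsilon$ consist of the weights that have an $\varepsilon$-solution for which, for some $\vartheta$, at least $\beta M$ rows of $(V_l,Z_l)$ satisfy $|\psi|\le\varepsilon$. Then $\mathcal S$ is thin.*

*Proof.* We use downward induction on $l$, for all $R,\psi,\beta$ at once.

*Discretization.* Let $W$ be within $\varepsilon$ of $\mathcal S_\varepsilon$. Round the solution, and move $\vartheta$ to an $\varepsilon$-net. By Chebyshev's inequality, at most $\beta M/2$ rows have norm above $C$ or move by more than $C\varepsilon$. Hence $W$ has a lattice $C\varepsilon$-solution with $(V_l,Z_l)$ in
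$$\mathcal B=\{(V,Z):\|V\|,\|Z\|\le C,\text{ and at least }\beta M/2\text{ rows have norm}\le C\text{ and }|\psi|\le C\varepsilon\}.$$
The number of choices of $(A,Q,\vartheta)$ does not depend on $M$, so we fix one.

Let $\mathcal B^+$ be the entrywise $\varepsilon$-neighborhood of $\mathcal B$. Choosing the rows and applying (S.1) to each gives
$$\operatorname{vol}(\mathcal B^+)\le C^M\varepsilon^{\alpha\beta M/2}.\tag{S.3}$$
For $l=n$ we read $\mathcal B$ and (S.3) in the variables $(V_n,w)$.

*First moment.* For a fixed lattice $V$, let $\mathcal E_j$ be the event $\|U_j-W_jH_{j-1}\|\le C\varepsilon$. The arrays $H_j$ are deterministic, and $U_j,D_j,Z_j$ depend only on $W_{j+1},\dots,W_n,w$. Given these weights, $\mathcal E_j$ has probability at most $C^Mq(H_{j-1})$ for $j\ge2$. It has probability at most $(C\varepsilon)^{MN}$ for $j=1$, since $X$ has full column rank. Integrating $W_1,W_2,\dots$ in this order and using Lemma B.1(iii),
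$$\sum_V\mathbb P\Big(\bigcap_j\mathcal E_j\Big)\le C^M\varepsilon^{MN}\,\#\{V_n\}\prod_{j<n}\sum_{V_j}q(\phi(V_j))\le C^M.\tag{S.4}$$

*Case $l=n$.* Add the event $(V_n,w)\in\mathcal B$. In (S.4), the factor $\varepsilon^{MN}\#\{V_n\}$ becomes $\varepsilon^{MN}\sum_{V_n}\mathbb P((V_n,w)\in\mathcal B)$. This is at most $\operatorname{vol}(\mathcal B^+)$, because the density of $w$ is at most one. Now apply (S.3).

*Case $l<n$.* Put $\delta=\varepsilon^\nu$ with $\nu=\min\{1/4,\alpha\beta/(8N)\}$. Apply the induction hypothesis to the second function in (S.2). Outside a negligible event, every $C\varepsilon$-solution has $\sigma([U_{l+1},D_{l+1}])\ge\delta$. Since $U_{l+1}=W_{l+1}H_l+O(\varepsilon)$, it also has $\sigma(H_l)\ge c\delta$. We may thus restrict to arrays $V_l$ with $\sigma(H_l)\ge c\delta$, for which $q(H_l)\le(C\varepsilon/\delta)^{MN}$.

Condition on the weights above $W_{l+1}$, with $\sigma(D_{l+1})\ge\delta$. Let $P$ project off the columns of $H_l$. Then $PZ_l=(W_{l+1}P)^\top D_{l+1}$ is independent of $\mathcal E_{l+1}$, and its density on its $(M-N)N$-dimensional support is at most $\delta^{-MN}$. Writing $\mathcal B(V_l)$ for the section of $\mathcal B$, the conditional probability of $\mathcal E_{l+1}\cap\{Z_l\in\mathcal B(V_l)\}$ is at most
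$$C^M\delta^{-2MN}\varepsilon^{MN}\operatorname{vol}\big(P\mathcal B(V_l)\big).$$
Above each point of $P\mathcal B(V_l)$, the Euclidean $\varepsilon$-neighborhood of $\mathcal B(V_l)$ contains an $N^2$-dimensional ball of radius $\varepsilon$. By Fubini,
$$\varepsilon^{MN}\sum_{V_l}\operatorname{vol}\big(P\mathcal B(V_l)\big)\le C\varepsilon^{-N^2}\operatorname{vol}(\mathcal B^+).$$
The other factors of (S.4) are unchanged. The total is at most $C^M\delta^{-2MN}\varepsilon^{\alpha\beta M/2}\le C^M\varepsilon^{\alpha\beta M/4}$. ∎

### B.3 Preimages under a training step

Given an $\varepsilon$-solution with $Q=0$, matrices $\Gamma_l\in\mathbb R^{N\times N}$ and $g\in\mathbb R^N$ with $|\Gamma_l|,|g|\le R$, define the increment
$$\Xi=\big(D_1\Gamma_1X^\top,\ (D_l\Gamma_lH_{l-1}^\top/M)_{2\le l\le n},\ H_ng\big).$$
An **$\varepsilon$-step** takes $W$ to any $W'$ with $\|W'-W-\Xi\|_*\le\varepsilon$.

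**Lemma B.3.** *If $\mathcal S$ is thin, so is $\mathcal S^-_\varepsilon=\{W:\text{some }\varepsilon\text{-step from }W\text{ ends in }\mathcal S_\varepsilon\}$.*

*Proof.* Let $\alpha$ be the exponent of $\mathcal S$. Choose $\nu,\beta\in(0,1/2)$ with $4Nn\nu+2Nn\beta\le\alpha/4$, and put $s=\varepsilon^\nu$. Constants below may depend on $\beta$.

*Step 1: equations for the updated weights.* Set
$$A_l'=A_l-\Gamma_lK_{l-1},\qquad Q_l'=\Gamma_{l+1}^\top D_{l+1}^\top D_{l+1}/M\ \ (l<n),\qquad Q_n'=g\mathbf 1^\top .$$
These matrices are bounded. Define $(U_l',Z_l')$ by applying to each row of $(V_l,Z_l)$ the map
$$\Psi_l(v,z)=\big(v-(\phi'(v)\circ z)A_l',\ z+\phi(v)Q_l'\big).$$
Direct multiplication shows that $W^*=W+\Xi$ satisfies
$$\|W^*\|_*\le C,\qquad\|W_l^*H_{l-1}-U_l'\|,\ \ \|W_{l+1}^{*\top}D_{l+1}-Z_l'\|,\ \ \|w^*\mathbf 1^\top-Z_n'\|\ \le C\varepsilon.\tag{S.5}$$

*Step 2: regularity.* The Jacobian determinant $J_l$ of $\Psi_l$ is a test function with parameter $(A'_l,Q'_l)$. Indeed, at $z=0$ it equals $\det(I+\Pi A_l'\Pi Q_l')$, where $\Pi=\operatorname{diag}\phi'(v)$. As a polynomial in the diagonal of $\Pi$, this has constant term one, and the range of $\phi'$ contains an interval.

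Call a lattice array $Y=(V_l,Z_l)_{l\le n}$ with $\|Y\|\le C$ *regular* if, in each layer, all but $\beta M$ rows have norm at most $C$ and $|J_l|\ge s$. We now treat $Z_l$ as a free array. Once the coefficients $(A',Q',\Gamma,g)$ are fixed, $H_l$, $D_l=\phi'(V_l)\circ Z_l$, $U_l'$, $Z_l'$ and $\Xi$ are deterministic functions of $Y$. Let $\mathcal G_Y$ be the set of $W^*$ that satisfy (S.5), with a larger constant. Let $\mathcal T$ be the $C\varepsilon$-neighborhood of $\mathcal S_\varepsilon$.

Suppose $W$ is within $\varepsilon$ of $\mathcal S_\varepsilon^-$. By Lemma B.2, outside a negligible event, the nearby solution has $|J_l|>2s$ on all but $\beta M/2$ rows of each layer. At most $\beta M/2$ further rows have norm above $C$. Round $Y$ and the coefficients, which changes $J_l$ by $O(\varepsilon)$ on bounded rows. We obtain a regular $Y$ with
$$W+\Xi(Y)\in\mathcal G_Y\cap\mathcal T.\tag{S.6}$$
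The number of rounded coefficients does not depend on $M$, so we fix them.

*Step 3: Gaussian shift.* We have $\|\Xi(Y)\|_*\le C$, and the hidden blocks of $\Xi(Y)$ have rank at most $N$. For $\|W^*\|_*\le C$, the ratio of the Gaussian densities of a hidden block at $W_l^*-\Xi_l$ and at $W_l^*$ is at most
$$\exp\big(M\operatorname{tr}(W_l^{*\top}\Xi_l)\big)\le\exp\big(MN\|W_l^*\|_{\rm op}\|\Xi_l\|_{\rm op}\big)\le C^M.$$
Cauchy–Schwarz gives the same bound for $W_1$ and $w$. Let $\mathcal N(W)$ count the regular $Y$ with $W\in\mathcal G_Y$. The probability that (S.6) holds for some regular $Y$ is then at most
$$C^M\,\mathbb E[\mathcal N\mathbf 1_{\mathcal T}]\le C^M(\mathbb E\mathcal N^2)^{1/2}\varepsilon^{\alpha M/2}.\tag{S.7}$$

*Step 4: second moment.* For a pair $Y,\tilde Y$, let $\mathbf U_l$ and $\mathbf Z_l$ be the roundings of $[U_l'(Y),U_l'(\tilde Y)]$ and $[Z_l'(Y),Z_l'(\tilde Y)]$. The event $\mathcal G_Y\cap\mathcal G_{\tilde Y}$ factors over the weight blocks. Lemma B.1(ii), with $k=2N$, gives
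$$\mathbb P(\mathcal G_Y\cap\mathcal G_{\tilde Y})\le C^M\,p(\mathbf U_1)\,p'(\mathbf Z_n)\prod_{l=2}^nq(\mathbf U_l)\,q(\mathbf Z_{l-1}),$$
where
$$p(\mathbf U)=\mathbb P(\|W_1[X,X]-\mathbf U\|\le C\varepsilon),\qquad p'(\mathbf Z)=\mathbb P(\|w\mathbf 1^\top-\mathbf Z\|\le C\varepsilon).$$
The lattice sums of $p$ and $p'$ are at most $C^M$, since a ball of radius $C\varepsilon$ contains at most $C^M$ lattice points. Lemma B.1(iii) bounds the other sums. Hence $\mathbb E\mathcal N^2\le C^Mm^2$, where $m$ is the largest number of regular $Y$ with the same rounded image $(U_l',Z_l')_l$.

*Step 5: multiplicity.* On the ball of radius $C$, the derivative of $\Psi_l$ is bounded and Lipschitz. Where $|J_l|\ge s$, its smallest singular value is at least $cs$. Two such rows $y,y'$ within distance $c's$ therefore satisfy
$$|\Psi_l(y)-\Psi_l(y')|\ge cs|y-y'|-C|y-y'|^2\ge cs|y-y'|/2 .$$
Cover the ball by $(C/s)^{2N}$ cubes of diameter $c's$. Within one cube, such rows with the same rounded image lie within $C\varepsilon/s$ of each other, so there are at most $(C/s)^{2N}$ of them. Each nonexceptional row thus has at most $(C/s)^{4N}$ values.

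In each layer there are at most $2^M$ choices for the set of exceptional rows. Their values are lattice points in a ball of radius $C\sqrt M$ and dimension at most $2N\beta M$, which allows at most $C^M\varepsilon^{-2N\beta M}$ choices. Thus
$$m\le C^M\big(s^{-4N}\varepsilon^{-2N\beta}\big)^{nM}\le C^M\varepsilon^{-\alpha M/4},$$
and (S.7) is at most $C^M\varepsilon^{\alpha M/4}$. ∎

### B.4 Propagation of feature changes

**Lemma B.4.** *Fix $x$, $2\le l\le n$ and $s_0>0$. The weights that have an $\varepsilon$-step changing $h_{l-1}(x)$ by at least $s_0$ and $h_l(x)$ by at most $\varepsilon$, in $\|\cdot\|$, form a thin family.*

*Proof.* Let $W$ be within $\varepsilon$ of this set. Round $V$ and the coefficients, fix the coefficients as before, and recompute $D$ and $\Xi$ from $W$. Let $\xi$ and $\zeta$ be the changes of $h_{l-1}(x)$ and $u_l(x)$ from $W$ to $W+\Xi$. The forward pass is Lipschitz in bounded weights, so $\|\xi\|\ge s_0/2$ and $h_l(x)$ changes by $O(\varepsilon)$. Moreover,
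$$\zeta=W_l\xi+D_lg',\qquad g'=\Gamma_lH_{l-1}^\top(h_{l-1}(x)+\xi)/M .$$
Since $\phi'$ is bounded below on compact sets, Chebyshev's inequality gives a set $I$ of $\lceil M/2\rceil$ rows with $|\zeta_i|\le C\varepsilon$.

Put $\delta=\varepsilon^{1/4}$. By Lemma B.2 and (S.2), outside a negligible event we have $\sigma(H_{l-1})\ge\delta$, and every unit combination of the columns of $[U_l,D_l]$ exceeds $\delta$ in absolute value on at least $3M/4$ rows.

Write $\xi=H_{l-1}a+\xi^\perp$ orthogonally, so that $|a|\le C/\delta$. Suppose $\|\xi^\perp\|\le\delta^2$. Then $|a|\ge c$ and $\|\zeta-U_la-D_lg'\|\le C\delta^2$. But this vector has at least $M/4$ entries in $I$ of size at least $c\delta-C\varepsilon$, which is a contradiction. So $\|\xi^\perp\|>\delta^2$.

For fixed $V$ and $I$, condition on all weights except $W_l$, and on $W_lH_{l-1}$ and $W_l^\top D_l$. This determines every $\mathcal E_j$, as well as $\Xi$, $\xi$ and $g'$. Conditionally, $\zeta$ is Gaussian with covariance $\|\xi^\perp\|^2P_D$, where $P_D$ projects off the columns of $D_l$. The covariance of $\zeta_I$ has at least $|I|-N$ eigenvalues equal to $\|\xi^\perp\|^2$. When $\|\xi^\perp\|>\delta^2$, the conditional probability that $|\zeta_i|\le C\varepsilon$ on $I$ is therefore at most $C^M(\varepsilon/\delta^2)^{M/2-N}$. Summing over $I$, and over $V$ by (S.4), gives $C^M\varepsilon^{M/4}$. ∎

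## C $\mu$P with Converged Inference

### C.1 Estimates along a run

Put $\kappa=\gamma_L/M$ and $\lambda=\kappa e_L$. Then $\kappa\ge\gamma'\rho$, with equality when $\bar\gamma\ge-1$. Under (1), one sample contributes
$$\eta_1'\frac{e_1}{\rho}x^\top,\qquad\eta_l'\frac{e_l}{\rho}\frac{\phi(v_{l-1})^\top}{M},\qquad\frac{\eta_L'}{\gamma'}\frac\lambda\rho\,\phi(v_n)\tag{S.8}$$
to $W_1$, $W_l$ and $w$ respectively. Using the current weights, define
$$d_n=\phi'(v_n)\circ w,\qquad d_l=\phi'(v_l)\circ W_{l+1}^\top d_{l+1}.$$

We prove by induction on $t$ that, for small $\tau$ and with probability at least $1-e^{-cM}$, all admissible runs have bounded weights up to time $t$, and all their earlier samples satisfy
$$c\rho|r|\le|\lambda|\le C\rho|r|,\qquad\|\gamma_le_l-\lambda d_l\|\le C\tau\rho|r|,\qquad\|v_l-u_l\|\le C\rho|r|.\tag{S.9}$$
The case $t=0$ is the Gaussian norm bound. Assume the claim at time $t$.

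*Avoiding thin sets.* By (S.8) and (S.9), each earlier update is a $C\tau$-step for its minibatch. Its coefficients are
$$A_l=\frac{\operatorname{diag}\boldsymbol\lambda}{\gamma_l},\qquad\Gamma_l=\frac{\eta_l'\operatorname{diag}\boldsymbol\lambda}{\gamma_l\rho},\qquad g=\frac{\eta_L'\boldsymbol\lambda}{\gamma'\rho},$$
where $\boldsymbol\lambda$ collects the values of $\lambda$. If the weights at time $t$ lie in $\mathcal S_\varepsilon$ and $C\tau\le\varepsilon$, the initial weights lie in the $t$-fold preimage of Lemma B.3. Fixing one small $\varepsilon$ proves the following.

> **(Av)** For each thin family there is a constant $\varepsilon>0$ such that, for all sufficiently small $\tau$ and with probability at least $1-e^{-cM}$, no admissible run lies in $\mathcal S_\varepsilon$ at time $t$.

We use (Av) finitely many times, and from now on treat each resulting $\varepsilon$ as a constant.

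The bounded weights for which half the entries of $w$ satisfy $|w_i|\le\varepsilon$ form a thin family. Indeed, within distance $\varepsilon$ of this set, a quarter of the entries satisfy $|w_i|\le3\varepsilon$, which has probability at most $2^M(6\varepsilon)^{M/4}$. By (Av),
$$|w_{t,i}|\ge c\quad\text{for at least }M/2\text{ indices}.\tag{S.10}$$

*The next step.* The gradients of the energy are
$$\nabla_{v_n}\mathcal F=\gamma_ne_n-\lambda d_n,\qquad\nabla_{v_l}\mathcal F=\gamma_le_l-\gamma_{l+1}\phi'(v_l)\circ W_{l+1}^\top e_{l+1}.$$
Downward induction on $l$ gives the middle estimate of (S.9). Upward induction gives $\|v_l-u_l\|\le C\sum_{j\le n}\|e_j\|$. Since $r$ is bounded, the energy condition bounds the states.

If $\bar\gamma\ge-1$, the energy condition gives $|e_L|\le C|r|$, so $|\lambda|\le C\rho|r|$. If $\bar\gamma<-1$, then $\rho=1$ and it gives $\|e_n\|\le C|r|$. By (S.10), at least $M/4$ indices have $|w_{t,i}|\ge c$ and $|v_{n,i}|\le C$. Hence $\|d_n\|\ge c$, and $|\lambda|\le C|r|$ by the middle estimate. The last estimate of (S.9) follows in both cases.

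Finally, $r-e_L=\langle w,\phi(v_n)-h_n\rangle$, so
$$|r|\le|\lambda|/\kappa+C|\lambda|+C\tau\rho|r|\le C|\lambda|/\rho+C\tau|r| .$$
For small $\tau$ this is the lower bound on $|\lambda|$. By (S.8) the new weights are bounded, which completes the induction.

For bounded $\phi$ and $\bar\gamma\ge-1$, we have $|e_L|\le|y|+\|w\|\sup|\phi|$ without any energy condition. The two upper bounds $C\rho|r|$ in (S.9) become $C\rho$, and the rest of the argument is unchanged. With the proof below, this gives the Remark after Theorem 4.1.

### C.2 Proof of Theorem 4.1

**(a)** This follows from the bounded weights and (S.9).

**(b)** Collect the $v_l$, $e_l$, $d_l$ and $\lambda$ of a window into $V_l$, $E_l$, $D_l$ and $\boldsymbol\lambda$. By (S.8) and (S.9), at any step in the window, $W_l$ differs from $W_{l,t}$ by a bounded combination of the matrices $d_l^k\phi(v_{l-1}^k)^\top/M$, up to $O(\tau)$. The factor $1/M$ is absent for $l=1$. Similarly, $w$ differs from $w_t$ by a bounded combination of the columns of $H_n$. Thus there are bounded $A_l,Q_l$ with
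$$V_l=W_{l,t}H_{l-1}+D_lA_l+O(\tau),\qquad D_l=\phi'(V_l)\circ(W_{l+1,t}^\top D_{l+1}+H_lQ_l)+O(\tau),$$
where $w_t\mathbf 1^\top$ replaces $W_{l+1,t}^\top D_{l+1}$ for $l=n$.

By downward induction, these $D_l$ are within $O(\tau)$ of those defined in Section B.2. So $(V,A,Q)$ is a $C\tau$-solution for the weights at time $t$. Lemma B.2, (S.2) and (Av) give, for small $\tau$,
$$\sigma(H_l)\ge c,\qquad\sigma(D_l)\ge c\qquad(1\le l\le n).\tag{S.11}$$
For $l\le n$,
$$(W_{l,t'}-W_{l,t})H_{l-1}=\frac{\eta_l'}{\rho}E_lK_{l-1}=\frac{\eta_l'}{\gamma_l}D_l\operatorname{diag}(\boldsymbol\lambda/\rho)K_{l-1}+O(\tau|\mathbf r|).$$
For $l=L$ the left side equals $(\eta_L'/\gamma')(\boldsymbol\lambda/\rho)^\top K_n$. Now (S.9) and (S.11) give both bounds, after decreasing $\tau$.

**(c)** We have $|\Gamma_1K_0|\ge cr_0$, so some column $x$ of $X_t$ has $|\Gamma_1X_t^\top x|\ge c$. The change of $u_1(x)$ is $D_1\Gamma_1X_t^\top x+O(\tau)$. By Lemma B.2, (S.2) and (Av), the main term has at least $3M/4$ entries of size at least $c$. For small $\tau$, on at least $M/2$ rows the change has size at least $c/2$ and both preactivations are bounded. Hence $h_1(x)$ changes by at least a constant. Apply Lemma B.4 and (Av) for $l=2,\dots,n$, taking $s_0$ each time from the preceding layer.

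**(d)** Mark quantities at the initial weights by $^\circ$. The BP signals are $b_n^\circ=w_0$, $d_l^\circ=\phi'(u_l^\circ)\circ b_l^\circ$ and $b_{l-1}^\circ=W_{l,0}^\top d_l^\circ$. By the master theorem, the empirical fourth moments of the $b_l^\circ$ are bounded with probability tending to one. Assumption 3.1 gives
$$|\phi'(u+z)-\phi'(u)|\le C|z|^{1/2},\qquad|\phi(u+z)-\phi(u)-\phi'(u)z|\le C|z|^{3/2}.$$
By Hölder's inequality, for every vector $z$,
$$\begin{aligned}\|\phi'(u_l^\circ+z)\circ b_l^\circ-d_l^\circ\|&\le C\|z\|^{1/2},\\ \langle b_l^\circ,\phi(u_l^\circ+z)-h_l^\circ\rangle&=\langle d_l^\circ,z\rangle+O(\|z\|^{3/2}).\end{aligned}\tag{S.12}$$
If $\|\Delta W\|_*\le s\le1$, then $\Delta u_l=\Delta W_lh_{l-1}^\circ+W_{l,0}\Delta h_{l-1}+O(s^2)$. Iterating the second line of (S.12) gives
$$W_{L,0}\Delta h_n=\sum_{l=1}^n\langle d_l^\circ,\Delta W_lh_{l-1}^\circ\rangle+O(s^{3/2}).\tag{S.13}$$

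Take the constants of Section C.1 for labels bounded by one. Each step moves the weights by at most $C$ times the norm of its residuals. By induction over the steps,
$$|\mathbf r|\le C\big(y_{\max}+\max_k|f_0(x_k)|\big).\tag{S.14}$$
Given bounded hidden weights, $f_0(x_k)$ is a centered Gaussian with variance $O(1/M)$. So $|\mathbf r|$ can be made as small as we wish, with probability at least $1-e^{-cM}$.

Throughout the window, $\|\Delta W\|_*$ and $\|v_l-u_l^\circ\|$ are $O(|\mathbf r|)$. Replacing $H_{l-1}$ by the forward activities in (b) therefore costs $O(|\mathbf r|^2)$, which proves the first claim.

The first line of (S.12) and downward induction give $\|d_l-d_l^\circ\|\le C|\mathbf r|^{1/2}$. Hence (S.13) becomes
$$W_{L,0}\Delta h_{n,t'}(X)=(\boldsymbol\lambda/\rho)^\top\sum_{l=1}^n\frac{\eta_l'}{\gamma_l}\Big(\frac{D_l^\top D_l}{M}\circ K_{l-1}\Big)+O(|\mathbf r|^{3/2}+\tau|\mathbf r|).$$
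By (S.11) and the Schur product theorem, the sum lies between $cI$ and $CI$. This proves the second claim. ∎

### C.3 Proof of Corollary 4.2

The states of the first step do not depend on the learning rates. Changing the exponent multiplies the first update by $M^{\theta_l-\tilde\theta_l}$. Since $f_0\to0$, we have $|\mathbf r|=\Theta(1)$, and Theorem 4.1(b) applies. For $\bar\gamma<-1$, Table 1 gives $\theta_l-\tilde\theta_l=1+\bar\gamma$ in every layer. ∎

### C.4 Proof of Proposition 4.3

The energy is coercive, so global minimizers exist, and they have zero gradient. Suppose inductively that the steps before $t$ are admissible for some $\Lambda$. Section C.1 then gives bounded weights and (S.10) at time $t$. For a given sample, choose a set $I$ of at least $M/4$ indices with $|w_i|\ge c$ and $|u_{n,i}|\le C$.

Starting from the forward pass, move $v_{n,i}$ by $s\operatorname{sign}(rw_i)$ for $i\in I$. The output moves continuously in the direction of $y$, by at least $cs$ for $s\le1$. If $\phi$ is onto, the movement tends to infinity with $s$, uniformly in $M$ and in the run. So $e_L=0$ for some $s\le C|r|$, provided $\phi$ is onto or $|r|\le c$. For small labels, (S.14) ensures the latter; its proof does not use independence across steps.

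This state has energy at most $\gamma_nMs^2/2\le CMr^2$. The same bound holds for a global minimizer. Enlarging $\Lambda$ completes the induction. ∎

### C.5 Proof of Proposition 4.4

Take $N=1$. Here $\rho=1$, so $A=\lambda/\gamma_1$ satisfies $c\le|A|\le C$. For such $A$ and $a_1^2+a_2^2=1$, consider
$$\psi=a_1\phi(v)+a_2\phi(v-A\phi'(v)z).$$
It is strictly monotone in $z$ if $a_2\ne0$, and equals $\pm\phi(v)$ otherwise, so it is a test function. Since $u_1=v_1-Ad_1+O(\tau)$, Lemma B.2 and (Av) give $\sigma([\phi(v_1),h_1])\ge c$. Both vectors are bounded, so their cosine is at most $1-c$ in absolute value. They are the right factors of the outer products $G_{\rm PC}$ and $G_{\rm BP}$, and the claim follows. ∎

### C.6 Proof of Proposition 4.5

Write $\gamma=\gamma_1$, $u=W_1x$ and $v=v_1$. Then
$$\partial_{v_i}\mathcal F=\gamma(v_i-u_i)-\lambda w_i\phi'(v_i),\qquad\lambda=\gamma'(y-\langle w,\phi(v)\rangle).$$
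With probability tending to one, $\|w\|\le2$ and $|f|\le y/8$. Every state then has $\lambda\le\lambda_2:=\gamma'(y+2)$. Put $\lambda_1=\min\{\gamma'y/4,\gamma y/32\}$. Choose $b>0$ so large that $a=\gamma(b+3)/\lambda_1$ satisfies $2a\lambda_2\phi'(-b)<\gamma$.

Consider a neuron with $u_i\in[-b-2,-b-1]$ and $w_i\in[a,2a]$. For $\lambda\in[\lambda_1,\lambda_2]$,
$$\partial_{v_i}\mathcal F>0\ \text{ at }v_i=-b,\qquad\partial_{v_i}\mathcal F<0\ \text{ at }v_i=0.\tag{S.15}$$
For a small constant $\beta\le y/(16a)$, with probability tending to one there is a set $I$ of $\lfloor\beta M\rfloor$ such neurons. For each $i\in I$ impose either $v_i\le-b$ or $v_i\ge0$, and minimize $\mathcal F$ under these constraints.

For $i\notin I$, stationarity and $0<\phi'\le1$ give $w_i(\phi(v_i)-\phi(u_i))\le\max(\lambda,0)w_i^2/\gamma$. If $\lambda<\lambda_1$, it follows that
$$\langle w,\phi(v)\rangle\le y/8+4\lambda_1/\gamma+4a\beta\le y/2 .$$
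Then $\lambda\ge\gamma'y/2>\lambda_1$, a contradiction. So (S.15) applies, and no constraint is active. The minimizer is therefore an unconstrained local minimum.

The $2^{|I|}$ choices give distinct minima. Opposite choices give states at $\|\cdot\|$-distance at least $b\sqrt{|I|/M}$, and the update of $W_1$ is $\eta_1'(v-u)x^\top$. ∎

## D Proof of Theorem 4.6

**(a)** We use the difference-quotient device of Yang & Hu (2021). Write $v_l=u_l+\rho z_l$, $p_0=0$, and
$$p_l=z_l\circ\int_0^1\phi'(u_l+s\rho z_l)\,ds,\qquad\tilde e_l=e_l/\rho=z_l-W_lp_{l-1},\qquad e_L=r-\rho\langle w,p_n\rangle .$$
Starting from $z=0$, a sweep is
$$\begin{aligned}z_n&\leftarrow z_n-\gamma_n\tilde e_n+\gamma'e_L\,\phi'(v_n)\circ w,\\ z_l&\leftarrow z_l-\gamma_l\tilde e_l+\gamma_{l+1}\phi'(v_l)\circ W_{l+1}^\top\tilde e_{l+1}\qquad(l=n-1,\dots,1).\end{aligned}\tag{S.16}$$
The scalar $\rho$ converges to $0$ or $1$, and all the entrywise functions are jointly pseudo-Lipschitz. By (S.8), multiplication by a trained matrix or its transpose is multiplication by the initial one, plus earlier vectors weighted by inner products. The columns of the initial $W_1$ serve as initial vectors. Training is therefore a finite program of the kind in Section A.2, and the master theorem gives (a).

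**(b)** We work with limit variables and process the samples one at a time. In each sweep, the products $W_{l+1}p_l$ are refreshed at the end, since the new values are not needed earlier.

If $\bar a$ is outside the span of the earlier arguments of an initial matrix, then its product with that matrix equals a function of earlier variables plus a nondegenerate independent Gaussian. We say that the product *creates* this Gaussian. A vector *carries* a Gaussian if it is not almost surely a function of the variables that precede that Gaussian. So a product creates a Gaussian whenever its argument carries one that is more recent than all earlier arguments of the same matrix.

Consider a sample with $\lim r\ne0$, and assume $\bar w\not\equiv0$.

1. The input is outside the span of the earlier inputs, so $u_1$ contains a new independent Gaussian. Since $\phi$ is injective, each forward product $W_lh_{l-1}$ creates one in turn.
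2. In the first sweep, $\tilde e_n$ becomes $\gamma'r\,\phi'(u_n)\circ w$. It carries the Gaussian of $u_n$, because $\phi'$ is nonconstant.
3. Hence $W_n^\top\tilde e_n$ creates a Gaussian. By (S.16) and $\phi'>0$, the updated $z_{n-1}$ and $\tilde e_{n-1}$ are affine in it with nonzero slope. The same argument applies successively down to layer 1.
4. Each $p_l$ is strictly increasing in $z_l$. So each refreshed product $W_{l+1}p_l$ creates a Gaussian, and $\tilde e_{l+1}$ carries it.
5. In a further sweep, $\tilde e_n$ becomes $(1-\gamma_n)\tilde e_n$ plus a function of variables preceding that Gaussian. Since $\gamma_n\neq1$, it still carries the Gaussian, and items 3 and 4 repeat.

Thus no final $\tilde e_l$ is a function of the variables of earlier samples.

The same holds for each final $\phi(v_l)$. If $\rho\to0$, this follows from item 1. If $\rho=1$ and $l<n$, it follows from item 3. If $\rho=1$, $l=n$ and $S\ge2$, then $z_n$ contains the Gaussian of item 4 with a nonzero coefficient. If instead $S=1$, then $z_n$ is bounded as a function of the Gaussian of $u_n$, so $u_n+z_n$ is nonconstant in it.

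A sample with $\lim r=0$ has vanishing $z_l$, $\tilde e_l$ and $e_L$, and contributes nothing in the limit. The assumption $\bar w\not\equiv0$ now follows by induction from $w=w_0+\eta_L'\sum_ke_L^k\phi(v_n^k)$. Either all coefficients tend to zero, or the last nonvanishing term cannot be canceled by the earlier ones.

If every residual tended to zero, the output would remain zero and so would every label. Hence there is a last sample $k$ with $\lim r\ne0$. For $l\le n$, column $k$ of $\Delta W_{l,t}H_{l-1}$ is
$$\eta_l'\sum_j\tilde e_l^j(K_{l-1})_{jk}.$$
The term $j=k$ has a positive limiting coefficient and cannot be canceled by earlier terms, while later terms vanish. The limiting norm is therefore positive.

For $l=L$, if some $e_L^k$ has a nonzero limit, the same reasoning gives $\lim\|\Delta w\|>0$. The identity $\|\Delta w\|^2=\eta_L'\sum_ke_L^k\,\Delta W_L\phi(v_n^k)$ then proves the claim.

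**(c)** Let $\gamma_0=\max(\gamma',\gamma_1,\dots,\gamma_n)\le1$ and $a=\gamma'r$. From (S.16), throughout the $S$ sweeps,
$$\|z_n\|\le C|a|,\qquad\|z_l\|\le C\gamma_0|a|\ \ (l<n),\qquad e_L=r(1+O(\gamma_0)).$$
With (S.12), this gives $\tilde e_n=Sa\,d_n^\circ+O(\gamma_0^{1/2}|a|)$ and $\tilde e_l=O(\gamma_0|a|)$ for $l<n$. Apply (S.13) to the changes of $W_1,\dots,W_n$, which are $O(|a|)$ and are the only ones that affect $h_n$. We obtain
$$W_{L,0}\Delta h_n=a\big(\eta_n'S\,\|d_n^\circ\|^2K_{n-1}^\circ+O(\gamma_0^{1/2})\big).$$
Here $a\to\gamma'y\ne0$, and $\|d_n^\circ\|^2K_{n-1}^\circ$ has a positive limit independent of $\gamma_0$. The limit is therefore nonzero for small $\gamma_0$. ∎
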